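\documentclass[11pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\allowdisplaybreaks

\title[$K$-Convex Semigroups as Limits of Games]{Local $K$-Convex Semigroups in Dimension $d\geq 3$ as Limits of Brownian Games with Drift Control}
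\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine which nonlinear semigroups are limits of value functions of stochastic differential games. We consider strongly continuous monotone semigroups that commute with constants and act on the bounded uniformly continuous functions on $\R^d$ or $\T^d$, where $d\geq3$. A pair $(S,K)$ of such semigroups is a limit of $\inf$-$\sup$ and $\sup$-$\sup$ values of games if and only if $K$ is convex and local and $S$ is $K$-convex in the sense of Fuchs and Nendel. Locality means a parabolic maximum principle, and orbits converge uniformly in space and locally uniformly in time. Nothing is assumed about generators, and it suffices to use games in which two players control one component of the drift of a Brownian motion. On $\T^d$ with $d\geq 3$, a single semigroup $S$ is a limit of such games, and also of deterministic differential games, if and only if it is local.
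\end{abstract}

\maketitle

\section{Introduction}

This paper addresses the question of which nonlinear semigroups can be approximated by value functions of stochastic differential games. The games that we use are very simple. Their values solve the Cauchy problems
\begin{align}
 \partial_t u&=\Delta u+b\cdot\nabla u+(q\mp p)|\partial_1u|+f, \label{eq:cauchy}\\
 u(0)&=u_0,\nonumber
\end{align}
with smooth bounded coefficients depending on the space variable and $p,q\geq0$. The state is a Brownian motion with drift $b$, the running payoff is $f$, and two players push the first coordinate with speeds at most $p$ and $q$. The minus sign gives the $\inf$-$\sup$ value, for which the players compete. The plus sign gives the $\sup$-$\sup$ value, for which both of them maximize.

In order to treat $\inf$-$\sup$ nonlinearities by semigroup methods, Fuchs and Nendel \cite{FuNe25} introduced the notion of $K$-convexity,
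\begin{equation}\label{eq:Kconvex}
 S(t)\big((1-\theta)u+\theta v\big)\leq(1-\theta)S(t)u+\theta K(t)v\quad\text{for }\theta\in[0,1].
\end{equation}
They showed that, under continuity assumptions on $K$, the orbits of a $K$-convex monotone semigroup $S$ are viscosity solutions to the abstract Cauchy problem for its generator. In their non-convex example, $S$ is an $\inf$-$\sup$ value and $K$ is the corresponding $\sup$-$\sup$ value. This raises the converse question. Is \eqref{eq:Kconvex} just one property of games among many, or does it characterize them?

We prove that, together with locality, it characterizes their limits. Let $d\geq3$, and consider strongly continuous monotone semigroups that commute with constants and act on the bounded uniformly continuous functions on $\R^d$ or on the torus $\T^d$. We call such a semigroup local if differences of orbits satisfy the parabolic maximum principle on cylinders. Our main result, Theorem \ref{thm:main}, has two parts. First, a pair $(S,K)$ is a limit of the pairs of semigroups given by \eqref{eq:cauchy} if and only if $K$ is convex and local and $S$ is $K$-convex. Second, on the torus, a single semigroup $S$ is a limit of $\inf$-$\sup$ values if and only if it is local. Orbits converge uniformly in space and locally uniformly in time.

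Three consequences, all for $d\geq3$, may be unexpected. The local convex semigroups are exactly the limits of drift control problems for one fixed Brownian motion. In particular, volatility uncertainty as in Peng's $G$-heat equation \cite{Pe19} is a limit of drift uncertainty. On the torus, every local semigroup, including the heat semigroup, is a limit of first-order Hamilton--Jacobi semigroups. We do not treat the main theorem for $d\leq2$ or in infinite dimensions. The approximating coefficients are not uniformly bounded, and we give no rates.

Much of the earlier work on such converse questions passes through the action of the generator on smooth functions. The axiomatic results \cite{AGLM93,Bi01} derive a partial differential equation from monotonicity, locality, and a regularity axiom. Once an operator is given, it can be written in min-max form \cite{EvSo84,GuSc19}, and parabolic equations can be approximated by deterministic games in discrete time \cite{KoSe06,KoSe10}. For convex semigroups, comparison and stability theorems in terms of generators are given in \cite{BDKN,BKN}. Convex and sublinear semigroups are represented through families of laws on path space in \cite{CrKu25,PCP26}, and a minimax formula for a single monotone operator can be found in \cite{AGH18}. In contrast, we make no regularity assumption, allow for non-convex semigroups, and obtain games with smooth coefficients in continuous time.

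The results closest in spirit come from homogenization. Camar-Eddine and Seppecher \cite{CaSe02} identified the Mosco closure of the diffusion functionals in dimension three by connecting points with thin, highly conducting fibers. Davini \cite{Da05} approximated weak Finsler metrics by smooth ones. These theorems concern quadratic forms and first-order convex problems, respectively. We borrow the idea of thin connections from \cite{CaSe02}, but our connections are one-way channels, and we analyze them with the maximum principle instead of energies.

The proof has three stages. A sup-convolution in time, cf.\ \cite{LaLi86}, reduces the problem to finitely many stationary inequalities. We then construct a Markov game on a lattice that satisfies them. Here $K$-convexity turns out to be exactly the condition needed for the minimax theorem. Finally, we decompose the lattice game into binary decisions, as for the simple stochastic games in \cite{Co92}, and realize it by a drift field. The assumption $d\geq3$ ensures that the channels need not cross.

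Section \ref{sec:setup} contains the definitions and the reduction to stationary inequalities. The main result is stated and proved in Section \ref{sec:main}. Section \ref{sec:examples} applies it to volatility uncertainty, Markov processes, and deterministic games.

\section{Setup and preliminaries}\label{sec:setup}

Throughout, $E$ is either $\R^d$ or $\T^d=\R^d/\Z^d$, and $X:=\mathrm{UC}_{\rm b}(E)$ is the space of bounded uniformly continuous functions with the supremum norm $\|\cdot\|$. We say that a function \emph{oscillates by at most $\eps$ over distance $\ell$} if its values at any two points of distance at most $\ell$ differ by at most $\eps$.

\begin{definition}[Semigroup]\label{def:semigroup}
In this paper, a \emph{semigroup} is a family $S=(S(t))_{t\geq0}$ of operators $X\to X$ such that, for all $s,t\geq0$, $u,v\in X$, and $c\in\R$,
\begin{enumerate}[(i)]
\item $S(0)u=u$ and $S(t+s)u=S(t)S(s)u$,
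\item $u\leq v$ implies $S(t)u\leq S(t)v$,
\item $S(t)(u+c)=S(t)u+c$,
\item $\|S(t)u-u\|\to0$ as $t\downarrow0$.
\end{enumerate}
Given a second semigroup $K$, we say that $S$ is \emph{$K$-convex} if \eqref{eq:Kconvex} holds for all $t\geq0$ and $u,v\in X$. A semigroup $K$ is \emph{convex} if it is $K$-convex.
\end{definition}

By (ii) and (iii), each $S(t)$ is a contraction. Hence orbits are uniformly continuous on $[0,\infty)$. If $S$ is $K$-convex, then $S(t)u\leq K(t)u$, as one sees by taking $\theta=1$.

\begin{remark}
Under the hypothesis $S(t)0\geq0$ used in \cite{FuNe25}, conditions (iii) and (iv) only have to be checked for $K$. Indeed, (iv) is then \cite[Lemma 2.8]{FuNe25}. For (iii), write $u+c=(1-\theta)u+\theta(u+c/\theta)$ in \eqref{eq:Kconvex} and let $\theta\downarrow0$. This gives $S(t)(u+c)\leq S(t)u+c$ for all $u$ and $c$, and therefore equality.
\end{remark}

\begin{definition}[Locality]
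A semigroup $S$ is \emph{local} if, for all $u,v\in X$, $T>0$, and every bounded open set $O\subset E$, the function $(t,x)\mapsto(S(t)u-S(t)v)(x)$ attains its maximum over $[0,T]\times\overline O$ on $(\{0\}\times\overline O)\cup([0,T]\times\partial O)$.
\end{definition}

We next introduce the approximating semigroups.

\begin{definition}[Elementary game]
An \emph{elementary game} is a tuple $\Gamma=(b,p,q,f)$ with $b\in {\rm C}_{\rm b}^\infty(E;\R^d)$, $p,q,f\in {\rm C}_{\rm b}^\infty(E)$, and $p,q\geq0$. We put
\[
 L^\pm u:=\Delta u+b\cdot\nabla u+(q\pm p)|\partial_1u|+f,
\]
and denote by $S_\Gamma$ and $K_\Gamma$ the solution semigroups of $\partial_tu=L^-u$ and $\partial_tu=L^+u$, respectively.
\end{definition}

By \cite{FlSo89}, these are the $\inf$-$\sup$ and the $\sup$-$\sup$ value for the dynamics
\[
 \dd Y_t=\Big(b(Y_t)+\big(\alpha_tp(Y_t)+\beta_tq(Y_t)\big)e_1\Big)\,\dd t+\sqrt2\,\dd W_t,\qquad\alpha_t,\beta_t\in[-1,1],
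\]
with running payoff $f$. This interpretation is not used in the proofs. We use the following standard facts on semilinear equations, cf.\ \cite{CIL92,GiTr01}. Bounded solutions to \eqref{eq:cauchy} are classical for $t>0$ and obey the comparison principle. For $\lambda>0$ and $\psi\in X$, the equation $u-\lambda L^\pm u=\psi$ has a unique bounded viscosity solution $u=J_\lambda^\pm\psi\in X$. It is of class ${\rm C}^2$ if $\psi$ is Lipschitz. The resolvents $J^\pm_\lambda$ are monotone, commute with constants, and satisfy $\|J_\lambda^\pm\psi\|\leq\|\psi\|+\lambda\|f\|$. They generate the semigroups in the sense of Crandall and Liggett \cite{CrLi71}.

For a semigroup $\widetilde S$ generated in this way by an operator $L$ with resolvent $J$, one has
\[
 \|\widetilde S(k\lambda)u-J_\lambda^ku\|\leq2\lambda\sqrt k\,\|Lu\|\quad\text{and}\quad\|\widetilde S(t)u-u\|\leq t\|Lu\|
\]
for $u$ in the domain of $L$. We apply this to $J_\mu u$, for which $LJ_\mu u=(J_\mu u-u)/\mu$. It follows that, for all $u\in X$, $T\geq1$, $\mu\in(0,1]$, and $0<\lambda\leq\mu^2/T$,
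\begin{equation}\label{eq:CL}
 \big\|\widetilde S(t)u-J_\lambda^{\lfloor t/\lambda\rfloor}u\big\|\leq5\|J_\mu u-u\|\quad\text{for all }t\in[0,T].
\end{equation}

\begin{definition}[Limit of games]\label{def:limit}
A pair $(S,K)$ of semigroups is a \emph{limit of elementary games} if, for every finite set $X_0\subset X$ and all $T,\eps>0$, there is an elementary game $\Gamma$ with
\[
 \|S_\Gamma(t)u-S(t)u\|\leq\eps\quad\text{and}\quad\|K_\Gamma(t)u-K(t)u\|\leq\eps
\]
for all $u\in X_0$ and $t\in[0,T]$. For a single semigroup $S$, only the first inequality is required. Limits of other classes of semigroups are defined in the same way.
\end{definition}

On the torus, $X$ is separable, so that this is the same as convergence of a sequence for all initial data, locally uniformly in time.

Since we assume nothing about generators, we work with the following one-sided substitute.

\begin{definition}[Lower and upper pairs]
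Let $S$ be a semigroup. An element $(v,g)\in X\times X$ is a \emph{lower pair} for $S$ if $S(s)v\geq v+sg$ for all sufficiently small $s\geq0$. An element $(w,h)\in X\times X$ is an \emph{upper pair} for $S$ if $S(s)w\leq w+sh$ for all sufficiently small $s\geq0$.

A resolvent $J$ \emph{$\eps$-respects} these pairs on a set $\Lambda\subset(0,1]$ if, for all $\lambda\in\Lambda$,
\[
 J_\lambda(v-\lambda g)\geq v-\eps\quad\text{and}\quad J_\lambda(w-\lambda h)\leq w+\eps,\quad\text{respectively}.
\]
\end{definition}

The next lemma shows that there are always many such pairs.

\begin{lemma}\label{lem:pairs}
Let $S$ be a semigroup, $u_0\in X$, and $\eps>0$. There is $C\geq1$ with the following property. For every $\lambda\in(0,1/C]$, there are lower pairs $(v_k,g_k)$ and upper pairs $(w_k,h_k)$, $k\in\N_0$, such that $v_k$ and $w_k$ have distance at most $\eps$ from $S(k\lambda)u_0$, $g_0=-C$, $h_0=C$, and
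\[
 v_k-\lambda g_k=v_{k-1}+C\lambda^2,\qquad w_k-\lambda h_k=w_{k-1}-C\lambda^2\qquad\text{for }k\geq1.
\]
\end{lemma}

\begin{proof}
We construct the lower pairs. The upper ones are obtained symmetrically. Put $u(t):=S(t)u_0$ and choose $t_0>0$ with $\|u(t)-u(s)\|\leq\eps$ for $|t-s|\leq2t_0$. Let $A:=4\eps/t_0^2$ and
\[
 V(\tau):=\max_{0\leq t\leq2t_0}\big(u(\tau+t)-A(t-t_0)^2\big)\in X\quad\text{for }\tau\geq0.
\]
Then $\|V(\tau)-u(\tau)\|\leq\eps$, and monotonicity gives $S(s)V(\tau)\geq V(\tau+s)$.

Fix $\tau$ and $x$, and let $t^*$ be a maximizer. Then $|t^*-t_0|\leq t_0/2$, so that $P:=2A(t^*-t_0)$ satisfies $|P|\leq At_0$. Using $t^*-s$ as a competitor, we find that
\[
 V(\tau+s)(x)\geq V(\tau)(x)+Ps-As^2\quad\text{for }|s|\leq t_0/2\text{ with }\tau+s\geq0.
\]
Let $C:=\max\{1,2A,2At_0,2/t_0\}$ and $v_k:=V(k\lambda)$. For $\tau=0$ and $0\leq s\leq\lambda$, we obtain $S(s)v_0\geq v_0-Cs$. For $\tau=k\lambda$ with $k\geq1$, the choice $s=-\lambda$ gives $P\geq(v_k-v_{k-1})(x)/\lambda-A\lambda$. Hence, for $0\leq s\leq\lambda$,
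\[
 S(s)v_k\geq v_k+s\Big(\frac{v_k-v_{k-1}}\lambda-C\lambda\Big).\qedhere
\]
\end{proof}

As a consequence, finitely many pairs determine an orbit up to a small error.

\begin{lemma}\label{lem:reduction}
Let $S$ be a semigroup, $u_0\in X$, $T\geq1$, and $\eps>0$. There are finitely many lower and upper pairs for $S$, a finite set $\Lambda\subset(0,1]$, and $\eps'>0$ with the following property. If $(\widetilde S,J)$ is $(S_\Gamma,J^-)$ or $(K_\Gamma,J^+)$ for some elementary game $\Gamma$, and $J$ $\eps'$-respects these pairs on $\Lambda$, then
\[
 \|\widetilde S(t)u_0-S(t)u_0\|\leq25\eps\quad\text{for all }t\in[0,T].
\]
\end{lemma}

\begin{proof}
Let $C$ be as in Lemma \ref{lem:pairs} and $\mu:=\min\{1,\eps/C\}$. Choose $\lambda\leq\min\{1/C,\mu^2/T\}$ so small that $CT\lambda\leq\eps$ and $\|S(s)u_0-u_0\|\leq\eps$ for $s\leq\lambda$. We take the pairs from Lemma \ref{lem:pairs} with $k\leq T/\lambda$, $\Lambda:=\{\lambda,\mu\}$, and $\eps':=\eps\lambda/T$. Then
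\[
 J_\mu u_0\geq J_\mu(v_0+\mu C)-2\eps\geq v_0-3\eps\geq u_0-4\eps.
\]
Moreover, $J_\lambda v_{k-1}\geq v_k-C\lambda^2-\eps'$, so that
\[
 J_\lambda^ku_0\geq v_k-\eps-k(C\lambda^2+\eps')\geq S(k\lambda)u_0-4\eps.
\]
The upper pairs give the corresponding upper bounds. The claim now follows from \eqref{eq:CL}.
\end{proof}

We now turn to the consequences of locality.

\begin{lemma}\label{lem:touch}
Let $S$ be local, $(v,g)$ a lower pair, and $(w,h)$ an upper pair for $S$. Let $O\subset E$ be bounded and open. If $v-w$ attains its maximum over $\overline O$ at $x$ and is strictly smaller on $\partial O$, then $g(x)\leq h(x)$.
\end{lemma}

\begin{proof}
For small $T>0$, we have $S(t)v-S(t)w<(v-w)(x)$ on $[0,T]\times\partial O$. By locality, for all small $s>0$,
\[
 (v-w)(x)+s(g-h)(x)\leq\big(S(s)v-S(s)w\big)(x)\leq(v-w)(x).\qedhere
\]
\end{proof}

For $K$-convex semigroups, there is a stronger and quantitative statement, which only requires $K$ to be local. It rests on the difference quotient estimate from \cite[Lemma 2.6]{FuNe25}.

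\begin{lemma}\label{lem:ascent}
Let $K$ be local, $S$ be $K$-convex, $\cF\subset X$ be compact, and $\eps,\ell>0$. There is $\eta>0$ with the following property. Let $(v,g)$ be a lower pair and $(w,h)$ an upper pair for $S$ with $v,g,w,h\in\cF$. If $g(x)>h(x)+\eps$, then there is $y$ with $|y-x|\leq\ell$ and
\[
 (v-w)(y)\geq(v-w)(x)+\eta.
\]
\end{lemma}

\begin{proof}
We may assume that $\ell<1/4$ and that all elements of $\cF$ oscillate by at most $\eps/4$ over distance $\ell$. Let $B:=\max_{u\in\cF}\|u\|$.

There are finitely many functions in $X$ such that, for every $x\in E$, one of them exceeds its value at $x$ by at least $2B+4$ on the whole sphere $\partial B(x,\ell)$. Indeed, take large multiples of $\operatorname{dist}(\cdot,a+\Z^d)$, where $a$ runs through a finite $\ell/4$-net of $[0,1]^d$. By Lemma \ref{lem:pairs}, we may change each of these functions by at most $1$ and obtain upper pairs $(\psi,C)$ for $K$ with a common constant $C$. The gap is then still at least $2B+2$. Choose $\eta\in(0,1)$ with $\eta(C+B)\leq\eps/4$.

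Suppose that the claim fails at $x$, and let $\psi$ be the function belonging to $x$. Put $k:=w+(v-w)/\eta$. Since $v=(1-\eta)w+\eta k$, the $K$-convexity of $S$ yields, for small $s$,
\[
 K(s)k\geq\frac{S(s)v-(1-\eta)S(s)w}\eta\geq k+s\,\frac{g-(1-\eta)h}\eta.
\]
On $\partial B(x,\ell)$, we have $k\leq k(x)+2B+1$, and therefore $k-\psi\leq(k-\psi)(x)-1$. Lemma \ref{lem:touch}, applied to $K$, gives a point $x'\in B(x,\ell)$ with $g(x')-(1-\eta)h(x')\leq\eta C$. Hence $(g-h)(x')\leq\eps/4$, which contradicts $(g-h)(x)>\eps$.
\end{proof}

\section{Main result}\label{sec:main}

With these preparations, we can state the characterization.

\begin{theorem}\label{thm:main}
Let $d\geq3$, and let $S$ and $K$ be semigroups on $\mathrm{UC}_{\rm b}(E)$ in the sense of Definition \ref{def:semigroup}.
\begin{enumerate}[a)]
\item Let $E=\R^d$ or $E=\T^d$. The pair $(S,K)$ is a limit of elementary games if and only if $K$ is convex and local and $S$ is $K$-convex.
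\item Let $E=\T^d$. The semigroup $S$ is a limit of elementary games if and only if it is local.
\end{enumerate}
\end{theorem}

The proof passes through Markov games on a lattice.

\begin{definition}[Lattice game]
Let $\ell\in(0,1/10)$. A \emph{lattice game of range $\ell$} consists of the following data:
\begin{enumerate}[(i)]
\item the lattice $Z\subset E$ of mesh $r$, that is, $r\Z^d$ or $r\Z^d/\Z^d$, where $1/r\in\N$ and $\sqrt d\,r\leq\ell$;
\item nonempty finite sets $\Sigma$, $\cA$, and $\cB$. A \emph{state} is a pair $\xi=(z,\sigma)\in Z\times\Sigma$, and $\cN(\xi)$ is the set of all states $(z',\sigma')$ with $|z'-z|\leq2\ell$;
\item uniformly bounded rates $\kappa^{\alpha\beta}(\xi,\xi')\geq0$ for $\xi'\in\cN(\xi)$ and uniformly bounded payoffs $f^{\alpha\beta}(\xi)$, where $\alpha\in\cA$ and $\beta\in\cB$.
\end{enumerate}
For a bounded function $\hat v$ of the state, we put
\begin{gather*}
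 Q^{\alpha\beta}\hat v(\xi):=\sum_{\xi'\in\cN(\xi)}\kappa^{\alpha\beta}(\xi,\xi')\big(\hat v(\xi')-\hat v(\xi)\big),\\
 \cL^-\hat v:=\min_\alpha\max_\beta\big(Q^{\alpha\beta}\hat v+f^{\alpha\beta}\big),\qquad
 \cL^+\hat v:=\max_\alpha\max_\beta\big(Q^{\alpha\beta}\hat v+f^{\alpha\beta}\big).
\end{gather*}
\end{definition}

A \emph{test family} is a finite family of lower and upper pairs for $S$, which carry the sign $-$, and of lower and upper pairs for $K$, which carry the sign $+$. In the setting of part b), only the sign $-$ occurs. A lattice game \emph{$\eps$-matches} a test family if, for each lower pair $(v,g)$ in the family, with sign $\pm$, there is a function $\hat v$ such that
\[
 |\hat v(z,\sigma)-v(z)|\leq\eps\quad\text{and}\quad\cL^\pm\hat v(z,\sigma)\geq g(z)-\eps\quad\text{for all states},
\]
and if, likewise, for each upper pair $(w,h)$ there is $\hat w$ with $|\hat w-w|\leq\eps$ and $\cL^\pm\hat w\leq h+\eps$.

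\begin{lemma}\label{lem:latticeK}
Let $K$ be convex and local and $S$ be $K$-convex. For all $\eps>0$ and $\ell\in(0,1/10)$, every test family is $\eps$-matched by a lattice game of range $\ell$.
\end{lemma}

\begin{proof}
Let the lower pairs be $(v_i,g_i)$, with $i\in I$ for $S$ and $i\in I'$ for $K$. Let the upper pairs be $(w_j,h_j)$, with $j\in J$ for $S$ and $j\in J'$ for $K$. We may assume that the four index sets are disjoint and nonempty. Let $\cF$ be the convex hull of all these functions and $B:=\max_{u\in\cF}\|u\|$.

Choose $\eta$ so that Lemma \ref{lem:ascent} holds both for $S$ and for $K$ in place of $S$. Choose $r$ so small that the elements of $\cF$ oscillate by at most $\eta/4$ over distance $\sqrt d\,r$. We take $\Sigma$ to be a singleton, $\cA:=J\cup\{*\}$, and $\cB:=I\cup I'$.

Fix $z\in Z$, $\alpha\in\cA$, and $\beta\in\cB$. Put $i:=\beta$, except when $\alpha\in J$ and $\beta\in I'$, in which case $i$ is any element of $I$. Let $J_\alpha:=J'\cup\{\alpha\}$ for $\alpha\in J$ and $J_*:=J'$. For a probability vector $\vartheta$ on $J_\alpha$, put
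\[
 (w_\vartheta,h_\vartheta):=\sum_{j\in J_\alpha}\vartheta_j(w_j,h_j).
\]
If $\alpha=*$, this is an upper pair for $K$ by convexity, and $(v_i,g_i)$ is a lower pair for $K$ because $S\leq K$. If $\alpha\in J$, it is an upper pair for $S$ by the convexity of $K$ and the $K$-convexity of $S$, and $(v_i,g_i)$ is a lower pair for $S$.

In both cases, Lemma \ref{lem:ascent} applies. Either $g_i(z)\leq h_\vartheta(z)+\eps$, or $v_i-w_\vartheta$ exceeds its value at $z$ by at least $\eta/2$ at some $z'\in\cN(z)$. With $M:=4B/\eta$, it follows that
\[
 \min_\vartheta\max_{z'\in\cN(z)}\Big(M\big((v_i-w_\vartheta)(z')-(v_i-w_\vartheta)(z)\big)-g_i(z)+h_\vartheta(z)\Big)\geq-\eps.
\]
By von Neumann's minimax theorem, there is a probability vector $\pi$ on $\cN(z)$ such that the rates $\kappa^{\alpha\beta}(z,\cdot):=M\pi$ satisfy
\[
 Q^{\alpha\beta}v_i(z)-g_i(z)\geq Q^{\alpha\beta}w_j(z)-h_j(z)-\eps\quad\text{for all }j\in J_\alpha.
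\]
Put $f^{\alpha\beta}(z):=g_i(z)-Q^{\alpha\beta}v_i(z)$. Then
\begin{equation}\label{eq:action}
 Q^{\alpha\beta}v_i+f^{\alpha\beta}=g_i\quad\text{and}\quad Q^{\alpha\beta}w_j+f^{\alpha\beta}\leq h_j+\eps\quad\text{for all }j\in J_\alpha.
\end{equation}

For $i\in I$, the choice $\beta=i$ gives $\cL^-v_i\geq g_i$. For $j\in J$, the choice $\alpha=j$ gives $\cL^-w_j\leq h_j+\eps$. For $i\in I'$, the choice $(\alpha,\beta)=(*,i)$ gives $\cL^+v_i\geq g_i$. Finally, each $j\in J'$ belongs to every $J_\alpha$, so that $\cL^+w_j\leq h_j+\eps$.
\end{proof}

Without $K$, the difference $v-w$ may be constant on an open set on which $g>h$. We remove such plateaus with the help of the labels $\sigma\in\Sigma$.

\begin{lemma}\label{lem:latticeS}
Let $E=\T^d$ and $S$ be local. For all $\eps>0$ and $\ell\in(0,1/10)$, every test family for $S$ is $\eps$-matched by a lattice game of range $\ell$.
\end{lemma}

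\begin{proof}
Let $(v_i,g_i)_{i\in I}$ and $(w_j,h_j)_{j\in J}$ be the lower and upper pairs, with $I$ and $J$ nonempty. Choose $r$ so small that all these functions oscillate by at most $\eps/32$ over distance $\sqrt d\,r$. Put $\eta:=\eps/(8|Z|)$.

Fix $i$ and $j$, and let $D_{ij}:=v_i-w_j$ and $\Omega_{ij}:=\{z\in Z\,|\,g_i(z)>h_j(z)+\eps\}$. A \emph{chain from $z$} is a sequence $z=z_0,\ldots,z_n$ in $Z$ with steps of length at most $2\ell$ and $z_n\notin\Omega_{ij}$.

For $z\in Z$, let $O$ be the connected component of $\{D_{ij}>D_{ij}(z)-\eps/16\}$ that contains $z$. By Lemma \ref{lem:touch}, $O$ contains a point at which $g_i\leq h_j$. Join $z$ to this point by a path in $O$, pass to nearest lattice points, and erase loops. This gives a chain from $z$ with $n\leq|Z|$ along which $D_{ij}\geq D_{ij}(z)-\eps/8$. Therefore,
\[
 \widetilde D_{ij}(z):=\max_{\text{chains from }z}\ \min_{0\leq k\leq n}\big(D_{ij}(z_k)-k\eta\big)\in\big[D_{ij}(z)-\eps/4,D_{ij}(z)\big].
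\]
If $z\in\Omega_{ij}$, an optimal chain has $n\geq1$, and its tail shows that $\widetilde D_{ij}(z_1)\geq\widetilde D_{ij}(z)+\eta$.

Let $\rho_{ij}:=\widetilde D_{ij}-D_{ij}+\eps\in[3\eps/4,\eps]$ and $\Sigma:=I\times J$. Define
\[
 \hat v_i(z,i',j'):=v_i(z)+\tfrac12\rho_{i'j'}(z)\mathbf 1_{\{i'=i\}},\qquad
 \hat w_j(z,i',j'):=w_j(z)-\tfrac12\rho_{i'j'}(z)\mathbf 1_{\{j'=j\}}.
\]
At the state $(z,i,j)$, the difference $\hat v_i-\hat w_j$ equals $\widetilde D_{ij}(z)+\eps\geq D_{ij}(z)+3\eps/4$. At all other states over $z$, it is at most $D_{ij}(z)+\eps/2$. Hence every state $\xi$ over a point of $\Omega_{ij}$ has a neighbor $\xi'\in\cN(\xi)$ at which $\hat v_i-\hat w_j$ is larger by at least $\eta$.

Take $\cA:=J$ and $\cB:=I$. Under the actions $(j,i)$, let the state jump from such a $\xi$ to $\xi'$ at rate $\|g_i-h_j\|/\eta$, and let all other rates vanish. With $f^{ji}:=g_i-Q^{ji}\hat v_i$, we obtain
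\[
 Q^{ji}\hat v_i+f^{ji}=g_i\quad\text{and}\quad Q^{ji}\hat w_j+f^{ji}\leq h_j+\eps.
\]
Thus $\cL^-\hat v_i\geq g_i$ and $\cL^-\hat w_j\leq h_j+\eps$.
\end{proof}

The central step is to realize a lattice game by an elementary game. We put $\kappa_d:=(9\sqrt d)^{-d}$ and $C_d:=1+14/\kappa_d$.

\begin{lemma}\label{lem:realization}
Let $d\geq3$, and let $\Lambda\subset(0,1]$ be finite. Suppose that a lattice game of range $\ell$ $\eps$-matches a test family whose functions oscillate by at most $\eps$ over distance $5\ell$. Then there is an elementary game such that $J^\pm$ $C_d\eps$-respects all pairs with sign $\pm$ on $\Lambda$. If the lattice game has only one pair of actions and zero payoff, then $p=q=f=0$.
\end{lemma}

\begin{proof}
We work on $\R^d$. If $E=\T^d$, we lift all data, and the coefficients constructed below are $\Z^d$-periodic.

Our function $f$ will satisfy $\|f\|\leq f_{\max}:=\sup|f^{\alpha\beta}|$. Fix $U$ with $U\geq\|v\|+\|g\|+f_{\max}+3\eps$ for all pairs $(v,g)$ in the family, lower or upper, and put $U_1:=2U/\min\Lambda$. The construction depends on a small parameter $\tau>0$, and we put $\gamma:=\tau^2$. Constants in $O(\tau)$ may depend on the lattice game, the test family, $\eps$, and $\Lambda$.

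\smallskip
\emph{Step 1: A binary graph.} For small $\tau$, the operators $\pi^{\alpha\beta}:=\mathrm{id}+\tau Q^{\alpha\beta}$ are transition kernels. We represent one round of the lattice game, started in a state $\xi$, by a finite directed graph with a \emph{root}.

From the root, a binary tree of \emph{min vertices} selects $\alpha$. Below each of its leaves, a binary tree of \emph{max vertices} selects $\beta$. Each pair $(\alpha,\beta)$ leads to its own \emph{clock vertex}. Both edges of that vertex lead to the top of a binary tree of \emph{chance vertices}. The leaves of this last tree are the roots of the states $\xi'\in\cN(\xi)$. A tree with only one leaf is omitted.

Every vertex $\nu$ thus has two successors $\nu_+$ and $\nu_-$. To each chance vertex we assign a probability $\pi_\nu$ of moving to $\nu_+$, in such a way that $\xi'$ is reached with probability $\pi^{\alpha\beta}(\xi,\xi')$.

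The shape of the graph does not depend on $\tau$ and can be taken invariant under translations by $r\Z^d$. Let $n$ bound the number of edges in one round. We place the vertices belonging to states over $z$ at distinct points of $B(z,r/4)$, periodically in $z$ and independently of $\tau$.

\smallskip
\emph{Step 2: Cells.} Around each vertex $\nu$, we use coordinates $x=\nu+\delta_\nu y$ with $y=(y_1,y')\in\R\times\R^{d-1}$. For a number $R_\nu\geq2$, we define the \emph{cell}, its \emph{faces}, and a surrounding ball by
\[
 C_\nu:=\{|y_1|\leq1,\ |y'|\leq R_\nu\},\qquad F_\nu^\pm:=C_\nu\cap\{y_1=\pm1\},\qquad B_\nu:=\{|y|<2R_\nu\}.
\]
We choose $\delta_\nu$, $R_\nu$, and a smooth function $\Xi_\nu\geq0$ on $C_\nu$ that depends only on $y_1$ and $|y'|$, is nondecreasing in $|y'|$, and satisfies
\begin{equation}\label{eq:Xi}
 \Xi_\nu\leq\gamma\quad\text{for }|y'|\leq1,\qquad\Xi_\nu\geq2U\quad\text{for }|y'|=R_\nu.
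\end{equation}

For clock vertices, let $\delta_\nu:=\sqrt{2\tau}$ and $\Xi_\nu:=\frac\gamma2\cos(y_1)\cosh(|y'|/\sqrt d)$. Then $\Delta_y\Xi_\nu<0$, and \eqref{eq:Xi} holds with $R_\nu=O(\log(1/\tau))$. In particular, $R_\nu\delta_\nu\to0$ as $\tau\to0$. We take $\tau$ so small that $\delta_\nu^2\leq\min\Lambda$ and $(4R_\nu\delta_\nu)^2U_1\leq\eps$.

For all other vertices, choose $N\geq1$ with $2Ue^{-N}\leq\gamma$, and let
\[
 \Xi_\nu:=\eps_1\Big(|y'|^2+2d\big(e^{2(N+1)}-e^{(N+1)(y_1+1)}\big)\Big).
\]
Then $\Delta_y\Xi_\nu+N|\partial_{y_1}\Xi_\nu|\leq-2\eps_1$. Condition \eqref{eq:Xi} holds if first $\eps_1>0$ is small and then $R_\nu$ is large. Afterwards, we choose $\delta_\nu$ so small that
\[
 \delta_\nu^2U_1\leq\eps_1\quad\text{and}\quad\delta_\nu^2U_1e^{8(N+1)R_\nu}\leq\eps.
\]
The values of $\delta_\nu$ and $R_\nu$ depend only on whether $\nu$ is a clock vertex. We may assume that the closures of the doubled balls $2B_\nu$ are disjoint and that each lies in the corresponding ball $B(z,r/2)$.

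Choose periodic cutoff functions $\zeta_\nu\in{\rm C}_{\rm c}^\infty(B_\nu)$ with $0\leq\zeta_\nu\leq1$ and $\zeta_\nu=1$ on $C_\nu$. For each chance vertex, choose $|c_\nu|\leq N$ with $|(1+e^{-c_\nu})^{-1}-\pi_\nu|\leq e^{-N}$. We set
\begin{align*}
 p&:=\sum_{\nu\text{ min}}\frac N{\delta_\nu}\zeta_\nu,& q&:=\sum_{\nu\text{ max}}\frac N{\delta_\nu}\zeta_\nu,\\
 b^{\rm cell}&:=\sum_{\nu\text{ chance}}\frac{c_\nu}{\delta_\nu}\zeta_\nu e_1,& f&:=\sum_{\nu\text{ clock}}f_\nu\zeta_\nu,
\end{align*}
where $f_\nu:=f^{\alpha\beta}(\xi)$ for the clock vertex of $(\xi,\alpha,\beta)$. Let $C_1$ be a bound for $|b^{\rm cell}|+p+q$.

Finally, choose $\eta\in(0,1/2)$ such that every function $W$ on $[-1,1]$ with $|W|\leq U$ and $|W''|\leq N|W'|+2U$ oscillates by at most $\gamma$ over distance $\eta$. This is possible because such functions have uniformly bounded derivatives. The \emph{core} of the cell is
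\[
 D_\nu:=\{|y_1|\leq\eta,\ |y'|\leq1\}.
\]

\smallskip
\emph{Step 3: Channels.} Choose $r_0>0$ with $r/r_0\in\N$ such that $r_1:=3\sqrt d\,r_0$ is smaller than the radii of all $B_\nu$ and $r_1^2U_1\leq\eps$. A \emph{collector} is a closed ball of radius $r_0/3$, centered at a point of $r_0\Z^d$, that meets no $\overline B_\nu$.

We call faces and collectors \emph{inlets}. The \emph{target} of the face $F_\nu^\pm$ is $\nu_\pm$. The target of a collector is a root over a lattice point nearest to its center, chosen periodically.

For each inlet $F$ with target $\nu$, we choose a smooth embedded arc that starts at the center of $F$. If $F$ is a face, the arc leaves the corresponding cell perpendicularly. The arc approaches $C_\nu$ along a ray in the hyperplane $\{y_1=0\}$ that points towards $\nu$, and it follows this ray up to the point with $|y'|=1/4$. Different arcs use different rays. Apart from these initial and final pieces, the arcs meet no cell and no collector.

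Such arcs exist because the cells and collectors form a locally finite family of disjoint compact convex sets, around which a straight segment can be diverted. There are finitely many arcs modulo $r\Z^d$. Since $d\geq3$, general position in $\R^d/r\Z^d$ makes them embedded and pairwise disjoint. Each inlet and its arc lie in $B(z,5\ell)$, where $z$ is the lattice point of the target.

Next, we thicken each arc to a smooth embedding
\[
 \Phi\colon[-1,2]\times\{\omega\in\R^{d-1}\,|\,|\omega|\leq2\}\to\R^d,
\]
and use $(\rho,\omega)$ as coordinates on its image. Put $\phi:=\rho-|\omega|^2$. We arrange the following properties, periodically with respect to $r\Z^d$:
\begin{enumerate}[(i)]
\item The images of different embeddings are disjoint, and each lies in the corresponding ball $B(z,5\ell)$.
\item The inlet $F$ is contained in $\{\phi>0,\ \rho<1\}$.
\item The set $\{\rho\geq1\}$ is contained in the core $D_\nu$ of the target.
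\item In $C_\nu$, the vector field $\partial_\rho\Phi$ has first component zero and satisfies $\partial_\rho\Phi\cdot(0,y')\leq0$.
\item The image meets no cell other than $C_\nu$, unless $F$ is a face $F_{\nu'}^\pm$. In that case, it also meets $C_{\nu'}$, but only in the layer $\{|y_1\mp1|\leq\eta\}$ of that cell.
\end{enumerate}
To achieve this, start with a very thin tubular neighborhood of the slightly prolonged arc. Let it be a straight cylinder along the final ray, and let the center of $F$ have coordinates $(1/2,0)$. This gives all properties except (ii). Then compose $\Phi$ with a diffeomorphism that is supported in a very thin neighborhood of $F$ and maps a small ball around the center of $F$ onto a superset of $F$. Since $F$ is convex, the flow of a cut-off radial vector field is such a diffeomorphism.

Let $O_F:=\{\phi>-1/2,\ \rho<1\}$. We choose $\Psi\in{\rm C}^2([-1/2,1])$ with $\Psi>0$, $\Psi'<0$, $\Psi(0)<\gamma$, and $\Psi(-1/2)\geq2U$, such that
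\[
 \Delta(\Psi\circ\phi)+C_1|\nabla(\Psi\circ\phi)|<-U_1\quad\text{on }O_F\cap\{\phi\leq0\}.
\]
Since $\nabla\phi\neq0$, one can take $\Psi(t)=\gamma/2+A(1-e^{at})$ for $t\leq0$, with first $a$ and then $A$ large, and extend it to $[0,1]$. Pick $t_1\in(0,1/2)$ with $\Psi(-t_1)\leq\gamma$. The \emph{channel} of $F$ is
\[
 \cT_F:=\{\phi\geq-t_1,\ \rho\leq2\}.
\]
Let $\chi_F$ be smooth and supported in the interior of $\cT_F$, with $0\leq\chi_F\leq1$ and $\chi_F=1$ on $\{\phi\geq0,\ \rho\leq1\}$. We set
\[
 b^{\rm ch}:=M\sum_F\chi_F\,\partial_\rho\Phi\quad\text{and}\quad b:=b^{\rm cell}+b^{\rm ch}.
\]
On $O_F$, we have $b^{\rm ch}\cdot\nabla(\Psi\circ\phi)=M\chi_F\Psi'(\phi)\leq0$. Hence, for $M$ large enough,
\begin{equation}\label{eq:Psi}
 \Delta(\Psi\circ\phi)+b^{\rm ch}\cdot\nabla(\Psi\circ\phi)+C_1|\nabla(\Psi\circ\phi)|<-U_1\quad\text{on }O_F.
\end{equation}
By periodicity, one value of $M$ works for all inlets, and all coefficients belong to ${\rm C}_{\rm b}^\infty$. This completes the construction of $\Gamma=(b,p,q,f)$.

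\smallskip
In the remaining steps, we fix $\lambda\in\Lambda$ and a lower pair $(v,g)$ with sign $\pm$ and matching function $\hat v$. Upper pairs are treated by reversing all inequalities, as the argument does not distinguish between minima and maxima at the vertices.

Choose a Lipschitz function $\psi\in X$ with $\|\psi-(v-\lambda g)\|\leq\eps$, and let $u:=J^\pm_\lambda\psi$. Then $u\in{\rm C}^2$, $\|u\|\leq U$, and
\begin{equation}\label{eq:u}
 \Delta u+b\cdot\nabla u+(q\pm p)|\partial_1u|=\frac{u-\psi-\lambda f}\lambda\in[-U_1,U_1].
\end{equation}
It suffices to show that $v-u\leq14\eps/\kappa_d$. We put $m(\nu):=\min_{D_\nu}u$.

\smallskip
\emph{Step 4: The estimate in a channel.} Let $F$ be an inlet with target $\nu$. By \eqref{eq:Psi} and \eqref{eq:u}, the function $u+\Psi\circ\phi$ has no local minimum in $O_F$. On the part $\{\phi=-1/2\}$ of the boundary, it is at least $U$. On the part $\{\rho=1\}$, it is at least $m(\nu)$ by (iii). Using (iii) again for the part of the channel with $\rho\geq1$, we obtain
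\begin{equation}\label{eq:channel}
 u\geq m(\nu)-\gamma\quad\text{on }\cT_F.
\end{equation}

\smallskip
\emph{Step 5: The estimate in a cell.} Let $\nu$ be a vertex over $z$, and let $\cT_+$ and $\cT_-$ be the channels of its two faces. Put
\[
 k:=\frac{2\tau}\lambda\leq1\quad\text{and}\quad\theta:=1-\frac1{\cosh\sqrt k}.
\]
We define a function $\Theta_\nu(a_+,a_-)$ as follows. At a max vertex, it is the maximum of $a_+$ and $a_-$. At a min vertex, it is their minimum if the sign is $-$, and their maximum if the sign is $+$. At a chance vertex, it is $\pi_\nu a_++(1-\pi_\nu)a_-$. At a clock vertex, it is
\[
 \theta\ell_\nu+(1-\theta)\min\{a_+,a_-\},\quad\text{where }\ell_\nu:=v(z)-\lambda g(z)-3\eps+\lambda f_\nu.
\]
Recall that $\nu_+=\nu_-$ in the last case. We claim that
\begin{equation}\label{eq:cell}
 m(\nu)\geq\Theta_\nu\big(m(\nu_+),m(\nu_-)\big)-5\gamma.
\end{equation}

First, let $\nu$ not be a clock vertex. In the coordinates $y$, equation \eqref{eq:u} gives
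\[
 \Delta_yu+H(\partial_{y_1}u)+\delta_\nu b^{\rm ch}\cdot\nabla_yu\leq\eps_1\quad\text{on }C_\nu,
\]
where $H(a)$ is $N|a|$, $-N|a|$, or $c_\nu a$ according as $\Theta_\nu$ is a maximum, a minimum, or an average. Let $a_\pm:=\min_{\cT_\pm}u$, and let $W=W(y_1)$ be the monotone solution to
\[
 W''+H(W')=0,\qquad W(\pm1)=a_\pm.
\]
Then $H(W')=cW'$ for a constant $c\in\{N,-N,c_\nu\}$, and
\[
 W(0)=\frac{a_+}{1+e^{-c}}+\frac{a_-}{1+e^{c}}.
\]
By the choice of $N$ and $c_\nu$, it follows that $W(0)\geq\Theta_\nu(a_+,a_-)-\gamma$.

Consider the function $W-\Xi_\nu-\gamma-u$ on $C_\nu$. It is nonpositive where $|y'|=R_\nu$, by \eqref{eq:Xi}. It is also nonpositive on $\cT_\pm\cap C_\nu$, by (v) and the choice of $\eta$, and these two sets contain the faces. At any other point of $C_\nu$, only channels with target $\nu$ contribute to $b^{\rm ch}$. There, (iv) gives
\[
 b^{\rm ch}\cdot\nabla_y(W-\Xi_\nu)\geq0.
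\]
At a positive maximum, we would therefore have
\[
 \eps_1\geq W''+H(W')-\Delta_y\Xi_\nu-N|\partial_{y_1}\Xi_\nu|\geq2\eps_1,
\]
which is impossible. Hence $u\geq W-\Xi_\nu-\gamma$ on $C_\nu$, and $m(\nu)\geq W(0)-3\gamma$. Together with \eqref{eq:channel}, this gives \eqref{eq:cell}.

Now let $\nu$ be a clock vertex. Then $|\ell_\nu|\leq U$ and $\psi+\lambda f\geq\ell_\nu$ on $C_\nu$, so that
\[
 \Delta_yu+\delta_\nu b^{\rm ch}\cdot\nabla_yu\leq k(u-\ell_\nu)\quad\text{on }C_\nu.
\]
Let $a:=\min_{\cT_+\cup\cT_-}u$ and
\[
 W(y_1):=\ell_\nu+(a-\ell_\nu)\frac{\cosh(\sqrt k\,y_1)}{\cosh\sqrt k}.
\]
Then $W''=k(W-\ell_\nu)$, $W(\pm1)=a$, and $W(0)=\theta\ell_\nu+(1-\theta)a$. The boundary comparison is the same as before. At a positive maximum of $W-\Xi_\nu-\gamma-u$, we would have
\[
 k(u-\ell_\nu)\geq W''-\Delta_y\Xi_\nu>k(W-\ell_\nu),
\]
although $W>u$ at that point. Hence $m(\nu)\geq W(0)-3\gamma$ again, and \eqref{eq:cell} follows.

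\smallskip
\emph{Step 6: The estimate on all channels.} Write $m(\xi)$ for the value of $m$ at the root of $\xi=(z,\sigma)$, and let $A_0:=\sup_\xi(\hat v(\xi)-m(\xi))<\infty$. Let $\operatorname{opt}$ stand for $\min_\alpha\max_\beta$ or $\max_\alpha\max_\beta$, according to the sign. Iterating \eqref{eq:cell} through one round, we find that
\[
 m(\xi)\geq\operatorname{opt}\Big(\theta\big(v(z)-\lambda g(z)-3\eps+\lambda f^{\alpha\beta}(\xi)\big)+(1-\theta)\pi^{\alpha\beta}m(\xi)\Big)-5n\gamma.
\]
We insert $m\geq\hat v-A_0$ and $v(z)\geq\hat v(\xi)-\eps$. We also use that
\[
 \theta=\frac\tau\lambda+O(\tau^2),\qquad(1-\theta)\tau=\theta\lambda\big(1+O(\tau)\big),\qquad\gamma=\tau^2.
\]
This yields
\begin{align*}
 m(\xi)&\geq\hat v(\xi)-(1-\theta)A_0+\theta\Big(\lambda\big(\cL^\pm\hat v(\xi)-g(z)\big)-4\eps-O(\tau)\Big)\\
 &\geq\hat v(\xi)-(1-\theta)A_0-\theta\big(5\eps+O(\tau)\big).
\end{align*}
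Hence $A_0\leq5\eps+O(\tau)\leq6\eps$ for small $\tau$.

Let $\nu$ be any vertex in the round started at $\xi=(z,\sigma)$. Applying \eqref{eq:cell} to the rest of the round gives
\[
 m(\nu)\geq\min_{\xi'\in\cN(\xi)}m(\xi')-2U\theta-5n\gamma\geq v(z)-8\eps-O(\tau).
\]
By \eqref{eq:channel} and (i), we conclude that, for small $\tau$,
\begin{equation}\label{eq:network}
 u\geq v-10\eps\quad\text{on all channels}.
\end{equation}

\smallskip
\emph{Step 7: The estimate everywhere.} Let $A_1:=\sup(v-u)^+$. First, consider a point $x$ outside all balls $2B_\nu$. The ball $B(x,r_1)$ meets no $\overline B_\nu$. It therefore contains a collector, which occupies the fraction $\kappa_d$ of its volume.

On $B(x,r_1)$, the function $Y:=(v(x)-11\eps-u)^+$ is at most $A_1$. By \eqref{eq:network}, it vanishes on all channels, and in particular on the collector. Where $Y>0$, we have $b=0$ and $p=q=0$, so that $\Delta Y\geq-U_1$. Hence $Y+U_1|\cdot-x|^2/(2d)$ is subharmonic. The mean value inequality gives $Y(x)\leq(1-\kappa_d)A_1+\eps$, and thus
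\begin{equation}\label{eq:outside}
 (v-u)(x)\leq(1-\kappa_d)A_1+12\eps.
\end{equation}

Next, let $O$ be the open set obtained from $2B_\nu$ by removing all channels. If $\nu$ is a clock vertex, then $\Delta u\leq U_1$ on $O$, and $u-\delta_\nu^2U_1y_1^2$ has no local minimum in $O$. For the other vertices, $\Delta_yu\leq N|\partial_{y_1}u|+\delta_\nu^2U_1$ on $O$, and
\[
 u-\delta_\nu^2U_1e^{(N+1)(y_1+4R_\nu)}
\]
has no local minimum in $O$. In both cases, the subtracted function takes values in $[0,\eps]$ by the choices in Step 2. Hence $u\geq\min_{\partial O}u-\eps$ on $O$.

At each point of $\partial O$, either \eqref{eq:network} or \eqref{eq:outside} holds. Therefore,
\[
 v-u\leq(1-\kappa_d)A_1+14\eps
\]
on $O$, and hence on all of $\R^d$. It follows that $A_1\leq14\eps/\kappa_d$, as required.

If there is only one pair of actions, there are no min and max vertices, so that $p=q=0$. If the payoff vanishes, then $f=0$.
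\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We start with necessity. Let $\Gamma$ be an elementary game. The difference of two orbits of $S_\Gamma$, or of $K_\Gamma$, solves a linear parabolic equation with bounded coefficients and without terms of order zero. Hence both semigroups are local. For $a,a'\in\R$ and $\theta\in[0,1]$, we have
\[
 (q\pm p)|(1-\theta)a+\theta a'|\leq(1-\theta)(q\pm p)|a|+\theta(q+p)|a'|.
\]
By the comparison principle, $K_\Gamma$ is therefore convex and $S_\Gamma$ is $K_\Gamma$-convex. Each instance of these properties is a non-strict inequality involving finitely many orbits on a bounded time interval. They are thus preserved under limits in the sense of Definition \ref{def:limit}.

For sufficiency, fix a finite set $X_0\subset X$, a time $T\geq1$, and an accuracy. We apply Lemma \ref{lem:reduction} to each $u_0\in X_0$, for both $S$ and $K$ in part a), and for $S$ alone in part b). Collecting the results, we obtain a test family, a finite set $\Lambda\subset(0,1]$, and $\eps'>0$. It suffices to find an elementary game whose resolvents $\eps'$-respect this family on $\Lambda$.

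Let $\eps:=\eps'/C_d$. Choose $\ell\in(0,1/10)$ such that all functions in the family oscillate by at most $\eps$ over distance $5\ell$. By Lemma \ref{lem:latticeK} in part a), and by Lemma \ref{lem:latticeS} in part b), the family is $\eps$-matched by a lattice game of range $\ell$. Lemma \ref{lem:realization} now provides the required elementary game.
\end{proof}

\section{Examples}\label{sec:examples}

We apply Theorem \ref{thm:main} in two directions. Section \ref{sec:volatility} deals with control problems and Markov processes, and Section \ref{sec:deterministic} with deterministic games.

\subsection{Volatility uncertainty as a limit of drift uncertainty}\label{sec:volatility}

Consider a general stochastic differential game with compact action spaces. Assume that the coefficients $\sigma$, $b$, and $f$ are bounded, continuous, and Lipschitz in $x$ uniformly in the actions. Let $S$ be the solution semigroup of the Isaacs equation
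\[
 \partial_tu=\min_\alpha\max_\beta\Big(\tfrac12\operatorname{tr}\big(\sigma\sigma^\top(x,\alpha,\beta)\nabla^2u\big)+b(x,\alpha,\beta)\cdot\nabla u+f(x,\alpha,\beta)\Big),
\]
and let $K$ be that of the same equation with two maxima. The volatility $\sigma$ may be degenerate.

The comparison principle on cylinders \cite{CIL92} shows that $K$ is local. The representation as values \cite{FlSo89} shows that $K$ is convex and that $S$ is $K$-convex. For $d\geq3$, Theorem \ref{thm:main} a) therefore implies that $(S,K)$ is a limit of elementary games. In particular, the theorem remains true if elementary games are replaced by all games of this kind.

The case $S=K$ characterizes the limits of control problems.

\begin{corollary}\label{cor:convex}
Let $d\geq3$, $E=\R^d$ or $E=\T^d$, and let $K$ be a semigroup in the sense of Definition \ref{def:semigroup}.
\begin{enumerate}[a)]
\item $K$ is convex and local if and only if it is a limit of solution semigroups of equations
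\[
 \partial_tu=\Delta u+b\cdot\nabla u+q|\partial_1u|+f
\]
with coefficients in ${\rm C}_{\rm b}^\infty$ and $q\geq0$.
\item $K$ is linear and local if and only if it is a limit of solution semigroups of equations $\partial_tu=\Delta u+b\cdot\nabla u$ with $b\in{\rm C}_{\rm b}^\infty(E;\R^d)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part a) follows from Theorem \ref{thm:main} a) with $S=K$, after renaming $q+p$ as $q$.

In part b), necessity is clear. For sufficiency, note that the negative of a lower pair for a linear semigroup is an upper pair. Enlarge the test family for $K$ by the negatives of its lower pairs and by the lower pair $(0,0)$. In the proof of Lemma \ref{lem:latticeK}, keep only the actions $\alpha=*$ and $\beta=i$, where $i$ is the index of $(0,0)$.

By \eqref{eq:action}, the payoff vanishes and $Qw\leq h+\eps$ for all upper pairs $(w,h)$ in the family. By linearity of $Q$, we also get $Qv\geq g-\eps$ for all its lower pairs $(v,g)$. The last assertion of Lemma \ref{lem:realization} gives $p=q=f=0$, and Lemma \ref{lem:reduction} completes the proof.
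\end{proof}

Part a) applies to every $G$-heat semigroup \cite{Pe19}, degenerate or not. For $d\geq3$, its orbits can thus be approximated by control problems in which the volatility is fixed and only one component of the drift is chosen.

Part b) applies to every conservative Markov process with continuous paths whose transition semigroup $(P_t)_{t\geq0}$ is strongly continuous on $X$. Locality follows by stopping the martingale $s\mapsto(P_{t-s}u)(Y_s)$ at the exit time from $O$. The process $Y$ need not be a semimartingale.

\begin{remark}
The semigroups in Theorem \ref{thm:main} need not be differentiable on any smooth function. For example, let $(P_t)_{t\geq0}$ be the heat semigroup, and let $w\in X$ not be of class ${\rm C}^1$. Then $K(t)u:=w+P_t(u-w)$ defines a convex and local semigroup. If $u$ belongs to the domain of its generator in $X$, then $u-w$ belongs to the domain of the Laplacian and is therefore of class ${\rm C}^1$. Hence this domain contains no function of class ${\rm C}^1$.
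\end{remark}

\subsection{Deterministic differential games}\label{sec:deterministic}

If only $S$ is to be approximated, the noise can be removed altogether. By a \emph{first-order semigroup} on $\T^d$, we mean the viscosity solution semigroup of an equation $\partial_tu=H(x,\nabla u)$ with a Lipschitz function $H\colon\T^d\times\R^d\to\R$. These semigroups are local. Their resolvents are monotone and commute with constants, and \eqref{eq:CL} holds for them, cf.\ \cite{CIL92,CrLi71}.

\begin{corollary}\label{cor:first}
Let $d\geq3$. A semigroup on ${\rm C}(\T^d)$ in the sense of Definition \ref{def:semigroup} is a limit of first-order semigroups if and only if it is local. Moreover, in every dimension $d\geq1$, each semigroup $S_\Gamma$ on ${\rm C}(\T^d)$ is a limit of first-order semigroups.
\end{corollary}

\begin{proof}
Locality is preserved under limits. By Theorem \ref{thm:main} b), it therefore suffices to prove the second assertion. Fix $T\geq1$, $\eps>0$, and finitely many initial values, which we may assume to be smooth. Choose $\mu\leq1$ with $\|J_\mu^-u_0-u_0\|\leq\eps$ for each of them, and let $\lambda:=\mu^2/T$.

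Let $(u_i)_{i\in I}$ be the finite family of all functions $J_\mu^-u_0$ and $(J_\lambda^-)^ku_0$ with $1\leq k\leq T/\lambda$. These functions are of class ${\rm C}^2$. For every $\eps'>0$, we construct a Hamiltonian $H$ whose resolvent $\widetilde J$ satisfies
\begin{equation}\label{eq:first}
 \big\|\widetilde J_{\lambda'}(u_i-\lambda'L^-u_i)-u_i\big\|\leq6\eps'\quad\text{for all }i\in I\text{ and }\lambda'\in(0,1].
\end{equation}
For small $\eps'$, this implies $\|\widetilde J_\mu u_0-u_0\|\leq2\eps$ and $\|\widetilde J_\lambda^ku_0-(J_\lambda^-)^ku_0\|\leq\eps$ for $k\leq T/\lambda$. The assertion then follows from \eqref{eq:CL}, applied to both semigroups.

For each $i\in I$, choose smooth functions $v_i$ and $w_i$ within $\eps'$ of $u_i$ such that $g_i:=L^-v_i$ and $h_i:=L^-w_i$ are within $\eps'$ of $L^-u_i$. By transversality, we may assume that all differences $v_i-w_j$ are Morse functions and that no point is critical for two of them.

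Let $x_0$ be a critical point of $v_i-w_j$ with $g_i(x_0)>h_j(x_0)$. Since the gradients of $v_i$ and $w_j$ agree at $x_0$, we have $\Delta(v_i-w_j)(x_0)>0$. Hence there are Morse coordinates $y$ around $x_0$ in which
\[
 v_i-w_j=\mathrm{const}+y_1^2\pm y_2^2\pm\cdots\pm y_d^2.
\]
Let $\chi\geq0$ be a smooth cutoff function that is supported in this chart and equals $1$ near $x_0$. We take the supports for different points $x_0$ to be disjoint and to contain no other critical point of any of the differences. Let $\widetilde v_i$ be obtained from $v_i$ by adding $\kappa\chi|y_1|$ for each such point $x_0$, where $\kappa>0$ is so small that $\|\widetilde v_i-v_i\|\leq\eps'$.

Suppose that a smooth function with gradient $\xi$ touches $\widetilde v_i$ from above at a point $x$. In one of these charts, it then also touches the smooth branch $v_i\pm\kappa\chi y_1$ with $\pm y_1\geq0$ from above. Hence $\xi$ is the gradient of this branch. Near $x_0$, the $y_1$-derivative of the difference between this branch and $w_j$ has modulus $2|y_1|+\kappa$. Away from the critical points of $v_i-w_j$, the gradient of $v_i-w_j$ is bounded away from zero, and $\xi-\nabla v_i(x)=O(\kappa)$. For small $\kappa$, there is thus a constant $c>0$ such that, for all $i$ and $j$,
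\[
 |\xi-\nabla w_j(x)|\geq c\quad\text{whenever }g_i(x)\geq h_j(x)+\eps'.
\]

Let $M:=\max_{i,j}\|g_i-h_j\|/c$ and
\[
 H(x,\xi):=\min_{j\in I}\big(h_j(x)+M|\xi-\nabla w_j(x)|\big).
\]
Then $H(x,\nabla w_j)\leq h_j$ holds classically, and $H(x,\nabla\widetilde v_i)\geq g_i-\eps'$ holds for test functions touching from above. The comparison principle for the resolvent equation now yields \eqref{eq:first}.
\end{proof}

The Hamiltonian in this proof belongs to a deterministic differential game, cf.\ \cite{EvSo84}. The minimizer chooses $j\in I$, the maximizer chooses a velocity $|\beta|\leq M$, and the running payoff is $h_j-\beta\cdot\nabla w_j$.

Taking $\Gamma=0$, we see that the heat semigroup on $\T^d$ is a limit of such games in every dimension. For $d\geq3$, the same holds for the level set formulation of mean curvature flow on $\T^d$, which is local by the comparison principle in \cite{CGG91}. In contrast to \cite{KoSe06,KoSe10}, these games are played in continuous time, so that each approximation is itself a semigroup generated by a first-order equation.

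\end{document}
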